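# Does Feature Localization Survive Dense Weights and Correlated Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing a few attention heads can improve a trained language model on a given task. Nguyen, Bair and Kolter (2026) explain this in a softmax model with three heads, three uncorrelated features and diagonal weights, where gradient descent from small initialization places each feature in one head. They leave open what happens with non-diagonal weights and interacting features. We prove localization for fully dense query, key, value and output matrices, any numbers of heads and features, any positive definite feature covariance, and almost every target. The step size is fixed, and finite samples with noisy labels are covered. We also determine the allocation of features to heads. With diagonal weights, or with dense weights and a separate readout for each feature, the features choose their heads independently and uniformly. With dense weights and the original pooled readout, almost surely *one head acquires every feature*. In the first case ablation can remove a conflicting feature selectively. In the second, as the initialization scale vanishes, it can only preserve the predictor or erase it.

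## 1 Introduction

The heads of a trained transformer contribute unevenly. Many can be pruned at little cost (Michel et al., 2019), a few are critical to particular capabilities (Bair et al., 2026), and some interfere with particular tasks (Held and Yang, 2023). Nguyen, Bair and Kolter (2026), henceforth NBK, find sparse beneficial ablations across several models and benchmarks, and call the effect *Capability Enhancement Localization* (CEL).

Their explanation rests on a theorem about training. Gradient descent (GD) concentrates each feature in a random head, so a feature on which two tasks disagree may occupy a head of its own. The proof uses diagonal weights and uncorrelated features to split training into independent one-feature problems, each with a positive, decreasing residual.

Removing either assumption destroys this splitting. With correlated features, residuals change sign, and a learned coefficient may have to return through zero. With dense weights, the features in a head share trainable parameters. We therefore ask: *does training still localize features, and does it still separate them?*

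**Contribution.** Our results are as follows.

1. In Theorem 1 we extend NBK's localization theorem to dense weights, correlated features and arbitrary dimensions. We retain its fixed step size, its almost-sure conclusion and its $O(\alpha^4)$ error at initialization scale $\alpha$. We also identify the training time to first order.
2. The same theorem gives the law of the allocation. It does not depend on the data, but it changes from independent labels to one common label when features share an output vector.
3. In Theorem 2 we determine the effect of every head ablation. Even on NBK's own tasks, training the off-diagonal entries can eliminate CEL.

## 2 Related Work

**Competition among heads and pathways.** The closest work is NBK, from which we take the architecture, its reduction to a hyperbolic tangent, and the selection of winners by blow-up times. Winner-take-all dynamics in parallel linear pathways were studied by Shi et al. (2022) and Saxe et al. (2022). Kim and Lee (2026) show, from aligned and balanced initializations, that large steps can reverse them. Sagitova et al. (2026) and Yüksel et al. (2026) study head specialization in other softmax models.

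In linear attention, Zhang et al. (2025) find through simulations and an ansatz that sharing a value weight shortens later plateaus. That is the idea behind our single-head outcome. We prove this outcome for the full discrete softmax dynamics from random initialization.

**Small initialization.** Stagewise gradient flow has been established for diagonal linear networks (Pesme and Flammarion, 2023; Zhao et al., 2026) and, under assumptions on the trajectory, for diagonal transformers (Boix-Adserà et al., 2023). The race between features in our proof is modeled on their algorithms. One difference matters here. In the deep networks of Zhao et al., a coefficient that must change sign returns to the initialization scale and waits. We show that with a fixed step size the attention logit of a learned feature stays bounded away from zero, so its head keeps it. Our reduction of the first escape to a flow on a sphere follows Kumar and Haupt (2024).

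**Tools.** We use balancedness laws (Du et al., 2018) and the fact that finite steps break them (Kunin et al., 2021). Uniform bounds on trajectory length are due to Kurdyka (1998) for flows and Josz (2023) for GD.

## 3 A Theory of Localization Beyond Diagonal Weights

### 3.1 Data, Attention Models, and Training

**Data and tasks.** Let $(X,Y)$ have any distribution with $X\in\{-1,0,1\}^d$, $\mathbb EY^2<\infty$ and $\Sigma=\mathbb E XX^\top\succ0$. It may be a mixture of tasks or an empirical distribution. Put $\beta=\Sigma^{-1}\mathbb E[YX]$.

**Attention architecture.** Head $h\in[H]$ has matrices $Q_h,K_h,V_h\in\mathbb R^{m\times d}$ and $O_h\in\mathbb R^{d\times m}$. As in NBK, the query $\sqrt m\,X_je_j$ attends to the two memory tokens $\pm e_j$ by scaled dot-product softmax attention. The logits are $\pm X_j\langle Q_he_j,K_he_j\rangle$, so the output is
$$g_{hj}(X)=X_j\tanh\big(\langle Q_he_j,K_he_j\rangle\big)\,O_hV_he_j .$$

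**Parameterization and readout.** We consider three models.

- *Pooled:* all matrices are dense, and $f(X)=\sum_{h,j}\mathbf 1^\top g_{hj}(X)$. This is NBK's readout.
- *Separate:* all matrices are dense, and $f(X)=\sum_{h,j}e_j^\top g_{hj}(X)$.
- *Diagonal:* $m=d$ and all matrices are diagonal, as in NBK. The two readouts then coincide.

**Initialization and training.** The trainable entries start at $\alpha G$, where $G$ has independent standard Gaussian entries. All are trained by full-batch GD with step size $\eta$ on $\frac12\mathbb E(f(X)-Y)^2$.

### 3.2 The Three Models Share One Objective

Define the residual $r(w)=\Sigma(\beta-w)$. For $S\subseteq[d]$, let $\beta^S$ be the least-squares fit on the features in $S$. It is the unique vector supported in $S$ with $r_j(\beta^S)=0$ for all $j\in S$. The data are in **general position** if
$$r_j(\beta^S)\ne0\qquad\text{for all }S\subsetneq[d]\text{ and }j\notin S.$$

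**Proposition 1 (Reduction).**

1. **Predictor.** We have $f(X)=w^\top X$, where
$$w_j=\sum_hc_{hj},\qquad c_{hj}=\gamma\,\langle p_{hj},v_{hj}\rangle\tanh\langle q_{hj},k_{hj}\rangle .$$
We call $\theta_{hj}=(q_{hj},k_{hj},v_{hj},p_{hj})$ a *unit*. In the diagonal model it consists of four diagonal entries, and $\gamma=1$. Otherwise $q_{hj},k_{hj},v_{hj}$ are the $j$th columns of $Q_h,K_h,V_h$. In the separate model, $p_{hj}=O_h^\top e_j$ and $\gamma=1$. In the pooled model, the units of a head share $p_{hj}=p_h=O_h^\top\mathbf 1/\sqrt d$, and $\gamma=\sqrt d$.
2. **Objective.** Training is GD in these variables on $\mathcal L=\frac12(w-\beta)^\top\Sigma(w-\beta)$.
3. **Genericity.** For every $\Sigma$, almost every $\beta$ is in general position. For diagonal $\Sigma$, the condition says that no $\beta_j$ vanishes. It holds almost surely for a finite sample of full rank whose labels have a joint density given the inputs.

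The proof is in Appendix A.1. All three models have the same optimal predictor, but the objective does not say how it is divided among heads.

### 3.3 Gradient Descent Localizes Features, and the Readout Decides Where

**Theorem 1 (Localization and allocation).** Let $d,m,H\geq1$ and let the data be in general position. There is $\eta_\star>0$, depending only on $\Sigma,\beta,d,m,H$, with the following property in each of the three models. For almost every $G$ there are labels $h_j(G)\in[H]$ and a time $T(G)\in(0,\infty)$ such that, for every fixed $0<\eta\le\eta_\star$ and all sufficiently small $\alpha$:

1. **Convergence.** The parameters converge, and $w^\infty=\beta$.
2. **Localization.** For $h\neq h_j$,
$$\sup_{n\ge0}\|\theta^n_{hj}\|\le C\alpha,\qquad \sup_{n\ge0}|c^n_{hj}|\le C\alpha^4 .$$
3. **Allocation.** In the diagonal and separate models, $h_1,\dots,h_d$ are independent and uniform on $[H]$. In the pooled model, $h_1=\dots=h_d$, and the common label is uniform.
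4. **Sharp checkpoint.** There is $n_\alpha=(T+o(1))/(\eta\alpha^2)$ such that
$$\|w^n-\beta\|\le \exp(-c(n-n_\alpha))\qquad(n\ge n_\alpha).$$
For each fixed $T'<T$ and small $\alpha$, we have $\|w^n-\beta\|\ge\frac12\min_j|\beta_j|>0$ for all $n\le T'/(\eta\alpha^2)$.

The constants $c,C>0$ may depend on the data, the dimensions, $G$ and $\eta$, but not on $\alpha$.

The proof is in Appendix A.2. NBK's localization theorem concerns the diagonal model with $d=H=3$ and $\Sigma=\operatorname{diag}(1,\frac12,\frac12)$, and uses the later checkpoint $\lceil\log(1/\alpha)/(\eta\alpha^2)\rceil$.

The pooled case is governed by two time scales. Initially each coefficient is a product of four small factors and needs order $\alpha^{-2}$ steps to grow. Once a head has learned one feature, its output vector has order one. Its other features then have only three small factors and need order $\alpha^{-1}$ steps. The remaining heads barely move in that time.

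### 3.4 The Allocation Determines When Ablation Helps

Let $\mathcal R(w)$ be the squared risk of any task. Deleting a set $\mathcal A$ of heads at iterate $n$ gives the gain
$$\Gamma^n(\mathcal A)=\mathcal R(w^n)-\mathcal R\Big(w^n-\sum_{h\in\mathcal A}c_h^n\Big),\qquad c_h=(c_{hj})_{j\in[d]}.$$
Write $\beta_{-F}$ for $\beta$ with the coordinates in $F$ set to zero.

NBK's example has independent Rademacher variables $U,V,W$ and positive $\beta_1,\beta_2,\beta_3$. It gives equal weight to
$$A:\ X=(U,V,0),\ Y=\beta_2V,\qquad B:\ X=(U,0,W),\ Y=2\beta_1U+\beta_3W.$$

**Theorem 2 (Effect of every ablation).** In the setting of Theorem 1, fix $T'>T$ and put $F(\mathcal A)=\{j:h_j\in\mathcal A\}$. Uniformly in $\mathcal A\subseteq[H]$ and $n\ge T'/(\eta\alpha^2)$,
$$\Gamma^n(\mathcal A)=\mathcal R(\beta)-\mathcal R(\beta_{-F(\mathcal A)})+O(\alpha^4).$$

1. **Diagonal and separate models.** Let $F\subseteq[d]$ with $|F|<H$. With probability at least $(1-|F|/H)^{d-|F|}$, some set of at most $|F|$ heads has $F(\mathcal A)=F$.
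2. **Pooled model.** Almost surely, $\max_{\mathcal A}\Gamma^n(\mathcal A)=\max\{\mathcal R(\beta)-\mathcal R(0),0\}+O(\alpha^4)$.
3. **NBK's example.** If $\beta_2\ge\beta_1$, the largest gain on task $A$ is $\beta_1^2\,\mathbf 1\{h_1\ne h_2\}+O(\alpha^4)$. The event $h_1\neq h_2$ has probability $1-1/H$ in the diagonal and separate models, and probability zero in the pooled model.

**Interpretation of Theorem 2.** Whenever the optimal predictor beats the zero predictor on a task, no ablation of the pooled model gains more than $O(\alpha^4)$. Separate readouts restore selective ablation with dense weights, with probability tending to one as $H$ grows. The proof is in Appendix A.3.

## 4 Discussion and Limitations

**Model scope.** The query, key and value vectors of each feature are now learned without restriction. We still use NBK's paired memory tokens and fixed attention mask, so the predictor is linear in the input. We report no experiments and do not claim that either allocation law describes a trained language model.

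**Asymptotic scope.** The data, dimensions and step size are fixed as $\alpha\to0$, and we give no explicit threshold for $\alpha$. Singular covariances, targets outside general position, minibatch noise and large steps are not covered.

## 5 Conclusion and Future Work

Feature localization survives dense weights and correlated data. The separation of features that CEL requires survives when features have their own output vectors, and fails when they share one. It remains open what happens for partially overlapping readouts, and at what initialization scale the pooled model begins to use several heads.

## A Additional Results and Proofs for Section 3

### A.1 Proof for Section 3.2

*Proof of Proposition 1.* Item 1 follows by applying each readout to $g_{hj}$. The loss equals $\mathcal L$ up to a constant. In the pooled model, $p_h$ gives orthonormal coordinates for the component $\mathbf 1p_h^\top/\sqrt d$ of $O_h$, and the orthogonal component has zero gradient. This proves item 2.

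For $j\notin S$, the quantity $r_j(\beta^S)$ is linear in $\beta$. At $\beta=e_j$ it equals the Schur complement $\Sigma_{jj}-\Sigma_{jS}\Sigma_{SS}^{-1}\Sigma_{Sj}>0$. Hence general position fails only on finitely many hyperplanes. For diagonal $\Sigma$ the quantity is $\Sigma_{jj}\beta_j$. For a sample of full rank, $\beta$ is a surjective linear function of the labels and therefore has a density. ∎

### A.2 Additional Results and Proofs for Section 3.3

**Two reductions.** Replacing $(w,\beta,\Sigma)$ by $(w/\gamma,\beta/\gamma,\gamma^2\Sigma)$, we assume $\gamma=1$.

In the separate model, a GD step multiplies each of the vectors $q\pm k$ and $p\pm v$ by a scalar. Their signed lengths evolve exactly as the corresponding scalars in the diagonal model, with the same coefficients and unit norms. The resulting scalar units are initially i.i.d. with a density, which is all that our proof for the diagonal model uses about $G$. So we treat only the diagonal model, regarding its units as having $m=1$, and the pooled model.

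**Notation.** For a unit of feature $j$, put
$$x=\langle q,k\rangle,\quad y=\langle p,v\rangle,\quad a=\tfrac12|q+k|,\quad b=\tfrac12|q-k|,\quad s=\eta r_j,\quad t=s\tanh x .$$
Then $x=a^2-b^2$. A superscript $+$ denotes the next iterate, and $\Delta$ an increment. When $|sy|\le1$, GD gives
$$a^+=(1+sy\operatorname{sech}^2x)\,a,\quad b^+=(1-sy\operatorname{sech}^2x)\,b,\quad v^+=v+tp,\quad p^+=p+\sum_it_iv_i, \tag{1}$$
where the sum is over the units sharing $p$. Since $w_j$ is linear in $(v_{hj})_h$,
$$\|\theta\|\,\|\nabla\mathcal L\|\ge|w_jr_j|. \tag{2}$$
The solutions of $w_jr_j=0$ for all $j$ are exactly the points $\beta^S$. In general position $\beta^S_j\neq0$ for $j\in S$, since otherwise $\beta^S=\beta^{S\setminus\{j\}}$. We write $\mathcal L_S$ for the loss at $w=\beta^S$.

We use two known facts, valid on Euclidean spaces and spheres.

- **(F1)** (Łojasiewicz, 1984.) Near any point $u_0$, an analytic function satisfies $\|\nabla P\|\ge c|P-P(u_0)|^\vartheta$ for some $c>0$ and $\vartheta\in[\frac12,1)$. Its bounded gradient trajectories converge.
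- **(F2)** (Bah et al., 2022.) For a smooth function, the initial points whose gradient ascent flow converges to a critical point with a positive Hessian eigenvalue form a null set. Cutting the function off outside large balls shows that the flow need not be complete.

The first two lemmas describe the leading-order dynamics of small weights.

**Lemma 1 (Escape of a head).** Let $u=(p,u_1,\dots,u_d)$ with triples $u_j=(q_j,k_j,v_j)$. Let $P(u)=\sum_j\lambda_jx_jy_j$, with all $\lambda_j\ne0$. For almost every initial point, the flow $du/d\zeta=\nabla P(u)$ satisfies the following.

1. It blows up at a finite time $T$. Exactly one triple diverges, and the others converge.
2. The direction $p/|p|$ converges to a unit vector $\mathbf e$.
3. Label the diverging triple by $1$. Negating $(\lambda_1,k_1)$ or $(k_1,v_1)$ as needed, arrange that $\lambda_1>0$ and that $x_1>0$ near $T$. Then $p-v_1$ is bounded, $a_1\to\infty$, $b_1\to0$ and $\langle v_1,\mathbf e\rangle/a_1\to1$.

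Moreover, the initial points for which $(\mathbf e,u_2(T),\dots,u_d(T))$ lies in a prescribed null set form a null set.

*Proof.* The flow conserves $a_jb_j$, $\ a_j^2+b_j^2-|v_j|^2$ and $|p|^2-\sum_j|v_j|^2$. Outside a null set, all $a_jb_j$ and the last quantity are nonzero.

**Step 1: $P$ becomes positive.** Suppose it does not. Then $(\|u\|^2)'=8P\le0$, so by (F1) the trajectory converges to a critical point. By conservation, at this point every $(q_j,k_j)$ is nonzero, and either $p$ or some $v_j$ is nonzero. Thus the Hessian block for $v_1$ and $(q_1,k_1)$, or the block for $p$ and $(q_j,k_j)$, is nonzero. The Hessian has trace zero, since $P$ is affine in each coordinate. It therefore has a positive eigenvalue, and (F2) excludes this case almost everywhere.

**Step 2: only one triple diverges.** The direction $\hat u=u/\|u\|$ follows gradient ascent of $P$ on the sphere, in the time $\int\|u\|^2d\zeta$. Once $P>0$, the derivative $(\|u\|^{-2})'=-8P(\hat u)$ lies between two negative constants. Hence $T<\infty$ and $\|u\|^2\asymp(T-\zeta)^{-1}$. The spherical time is infinite, so $\hat u$ converges to a critical point on the sphere with $P>0$.

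At this point $\nabla P=4Pu$, so $P_j=\lambda_jx_jy_j$ satisfies $3P_j=4P|u_j|^2$. Suppose two triples $u_i,u_j$ are nonzero there. Rescaling them so that their squared norms change by $\pm\epsilon$ keeps the point on the sphere, and replaces $P_i+P_j$ by
$$P_i(1+\epsilon/|u_i|^2)^{3/2}+P_j(1-\epsilon/|u_j|^2)^{3/2}.$$
This has positive second derivative. By (F2), almost everywhere exactly one triple, say $u_1$, is nonzero in the limit. Since the limit has $P>0$, we get $|p|\asymp\|u\|$ and $|x_1|\asymp\|u\|^2$ near $T$.

For $j\ne1$ we have $|u_j'|\le C\|u\||u_j|^2$, and $\|u\|$ is integrable. So $1/|u_j|$ has a finite limit. If that limit were zero, integration would give $1/|u_j|\le C\sqrt{T-\zeta}$, contradicting $|u_j|/\|u\|\to0$. Thus $u_j$ is bounded, and hence converges.

**Step 3: coordinates at infinity.** Normalize signs as in item 3, and put $f=\sum_{j\ne1}\lambda_jx_jv_j$, which is bounded. Since $(v_1-p)'=-\lambda_1x_1(v_1-p)-f$, the difference $v_1-p$ is bounded. On $\{p\ne0,\ a_1>b_1>0\}$, use as coordinates
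$$\rho=1/|p|,\quad \hat p=\rho p,\quad \xi=(v_1-p)/\rho,\quad \kappa=a_1^2+b_1^2-|v_1|^2,\quad\mu=2a_1b_1,$$
together with $u_2,\dots,u_d$ and the directions of $q_1\pm k_1$. Those directions, $\kappa$ and $\mu$ are constant. Put
$$\chi=\rho^2x_1=\sqrt{(|\hat p+\rho^2\xi|^2+\kappa\rho^2)^2-\mu^2\rho^4},\qquad B=\lambda_1\chi\rho\,\xi+\rho^2f .$$
In the new time $\int|p|\,d\zeta$, the flow reads
$$\rho'=-\lambda_1\chi-\rho\langle\hat p,B\rangle,\qquad \hat p'=B-\langle\hat p,B\rangle\hat p,\qquad \xi'=\langle\hat p,B\rangle\xi-f,$$
$$u_j'=\lambda_j\nabla_{u_j}\big(x_j\langle\hat p,v_j\rangle\big)\qquad(j\neq1).$$
The new time is finite at blow-up. The vector $B$ is bounded because $\rho\xi=v_1-p$. Therefore $\xi$ is bounded and all coordinates converge. This proves item 2, and the conservation laws then give item 3.

**Step 4: null sets.** The last system is smooth near the hypersurface $\{\rho=0\}$, where $\rho'=-\lambda_1\ne0$. A null set of values of $(\hat p,u_2,\dots,u_d)$ defines a null subset $Z$ of this hypersurface. The union of the orbits through $Z$ is null, since it is the image of a subset of $Z\times\mathbb R$ under a smooth map between manifolds of equal dimension. Every original trajectory ending in $Z$ lies in this union at some rational time. The flow map at each fixed time is a diffeomorphism onto its image, which proves the last assertion. ∎

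**Lemma 2 (Escape inside a grown head).** Fix a unit vector $\mathbf e$ and put $z=\langle v,\mathbf e\rangle$. If initially $ab\ne0$ and $|a-b|\ne|z|$, the gradient ascent flow of $xz$ in $(q,k,v)$ has a bounded maximal interval of existence. The component of $v$ orthogonal to $\mathbf e$ is constant. At the right endpoint, after possibly negating $(k,v)$, we have $a\to\infty$, $b\to0$ and $z/a\to1$.

*Proof.* The equations give $a'=za$, $b'=-zb$ and $v'=(a^2-b^2)\mathbf e$. So $ab$ is constant, and $E_\pm=a-b\pm z$ satisfy $E_\pm'=\pm(a+b)E_\pm$. Thus $E_-$ is bounded in forward time, while $|E_+|$ grows at exponential rate at least $2\sqrt{ab}$. Once $|E_+|$ is large, $a+b\ge|a-b|\ge|E_+|/3$, which forces blow-up. At blow-up $|E_+|\to\infty$, since otherwise $a,b,z$ would stay bounded. The stated limits follow. Negating $k$ reverses time and handles the left endpoint. ∎

**The race.** We now define the labels. Given a set $S$ and bounded open intervals $I_j\ni0$ for $j\notin S$, start clocks at $\zeta_j=0$. During a *stage*, each clock with $j\notin S$ moves at velocity $r_j(\beta^S)$. The stage ends when a clock reaches an endpoint of its interval. That feature joins $S$, and the other clocks continue from their current values. By general position, every stage has finite duration.

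- *Diagonal model.* Start with $S=\emptyset$. Each unit of a feature $j\notin S$ is *tracked*. Its *race state* is the gradient ascent flow of $qkvp$ from $G_{hj}$, evaluated at time $\zeta_j$. Let $I_j$ be the intersection of the $H$ existence intervals, which are bounded by Lemma 1 with $d=m=1$ and $\lambda_1=\pm1$. Let $h_j$ be the head whose flow blows up at the endpoint reached, and let $T$ be the total duration.
- *Pooled model.* In the first stage all heads are tracked and follow Lemma 1 with $\lambda=r(0)$. The head that blows up first is the common label, and $T$ is its blow-up time. It supplies a direction $\mathbf e$ and a first feature $j_1$. Then run the race from $S=\{j_1\}$. Only that head's triples for $j\notin S$ are tracked. They follow Lemma 2 from their limits at $T$, evaluated at time $\zeta_j$, and $I_j$ is the existence interval.

We call the later pooled stages *cubic*, and all other stages *quartic*.

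**Lemma 3 (No ties).** For almost every $G$ the race is well defined, and each stage ends with a unique feature and head. The labels have the laws stated in Theorem 1.

*Proof.* Scaling an initial state by $\lambda>0$ scales its existence interval by $\lambda^{-2}$ in the quartic case and by $\lambda^{-1}$ in the cubic case. An endpoint therefore takes a prescribed value at most once on each ray, and so only on a null set. This excludes ties between heads.

Suppose the first tie between features involves $i$ and $j$. Fix the order and exit directions up to then, for which there are finitely many choices. The stage durations up to the tie are then linear functions of endpoints belonging to features other than $j$. The tie thus equates an endpoint of $I_j$ with a function of the other features' states. By Fubini's theorem this is a null condition. In the pooled model, the last assertion of Lemma 1 transfers it, and the exceptional set of Lemma 2, to a null set of $G$.

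In the diagonal model, permuting the heads separately for each feature preserves the law of $G$ and every $I_j$, and permutes the labels accordingly. Hence the label vector is uniform on $[H]^d$. In the pooled model the heads are exchangeable. ∎

**Conventions.** Fix such a $G$. A unit is *winning* if $h=h_j$ and *losing* otherwise. For a winning unit write
$$v=z\mathbf e+v^\perp,\qquad p=\omega\mathbf e+p^\perp,$$
with $v^\perp,p^\perp$ orthogonal to $\mathbf e$. In the diagonal model, $\mathbf e=\pm1$ is the sign of $p$ at that unit's blow-up, and $v^\perp=p^\perp=0$.

Two isometries carry GD to GD. One negates $(k,v)$ in a unit. The other negates $k_{hj}$ for all $h$ and replaces $X_j$ by $-X_j$. Using them, we may assume that in the stage where $j$ joins $S$ we have $r_j(\beta^S)>0$, and that the race state of its winning unit satisfies
$$a\to\infty,\quad b\to0,\quad z/a\to1,\quad |v^\perp|/z\to0. \tag{3}$$
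In a quartic stage, also $p-v$ is bounded and $p/|p|\to\mathbf e$.

Let $n^\dagger\le\infty$ be the first index at which a losing unit has norm above $\sqrt\alpha$. Lemmas 4–7 concern the iterates up to $n^\dagger$. We will show that $n^\dagger=\infty$. Constants $c,C>0$ do not depend on $\alpha$, and $o(1)$ is uniform in the iterates considered as $\alpha\to0$.

Finally, define for $a\geq0$
$$\varphi(a)=\Big(\int_0^{a^2}\frac{\sinh 2u}{2u}\,du\Big)^{1/2}.$$
Then $\varphi(a)\ge a$ and $\varphi\varphi'=\sinh(2a^2)/(2a)$. Expanding the integral gives $\varphi=\|\Psi\|_{\ell^2}$, where $\Psi(a)=(\gamma_ia^{2i+1})_{i\ge0}$ and all $\gamma_i>0$. By Cauchy–Schwarz, $\varphi''\ge\langle\Psi,\Psi''\rangle/\varphi>0$ on $(0,\infty)$.

**Lemma 4 (Boundedness and finite length).** There are $R\geq 1$ and $\eta_\star>0$, depending only on $\Sigma,\beta,d,m,H$, such that the following hold for $\eta\le\eta_\star$ and small $\alpha$.

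1. We have $\|\theta^n\|\le R$. In every unit, $|s|R^2\le\frac1{10}$ and $ab\le C\alpha^2$.
2. We have $\mathcal L^+\le\mathcal L-\|\Delta\theta\|^2/(2\eta)$. On each update segment, the loss is at most its value at the start of the segment.
3. We have $\sum_{n<n^\dagger}\|\Delta\theta^n\|\le\Lambda$, with $\Lambda$ independent of $\alpha$.

*Proof.* **Step 1: approximate conservation.** We choose $R$ in Step 2. Take $\eta_\star$ so small that $\eta\|\nabla\mathcal L\|\le1$, $\eta\|\nabla^2\mathcal L\|\le1$ and $\eta\|r\|R^2\le\frac1{10}$ on the ball of radius $R+1$.

Suppose $\|\theta^i\|\le R$ for all $i<n$. Taylor's theorem gives item 2 for these steps. Hence $\|w^n\|\le C_0(\Sigma,\beta)$ and $\sum_{i<n}\|\Delta\theta^i\|^2\le2\eta(\mathcal L_\emptyset+1)$. By (1), $ab$ does not increase.

Let $\psi$ be the entire function with $\psi(u^2)=\sinh(2u)/(2u)$. Put $\nu=a^2+b^2$ and $\mu=2ab$. Both $\nu$ and $\mu^2=\nu^2-x^2$ are polynomials in $(q,k)$. Consider the smooth functions
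$$J_1=pp^\top-\sum_iv_iv_i^\top,\qquad J_2=|v|^2-\int_0^\nu\psi(u^2-\mu^2)\,du,$$
with the sum as in (1). Both have zero derivative along $-\nabla\mathcal L$. For $J_1$ this follows from (1). For $J_2$ it follows from
$$(|v|^2)'=2r_jy\tanh x,\qquad \nu'=2r_jxy\operatorname{sech}^2x,\qquad (\mu^2)'=0.$$
Each therefore changes by at most $C(R)\|\Delta\theta\|^2$ per step. After decreasing $\eta_\star$, both have norm at most $1$ at iterate $n$ for small $\alpha$.

**Step 2: a bound independent of $R$.** Losing units have norm at most $2\sqrt\alpha$ up to and including $n^\dagger$. So every winning unit has $|y\tanh x|\le C_0+1$. Since $\mu=O(\alpha^2)$, the bound on $J_2$ gives $\big||v|^2-\varphi(\sqrt\nu)^2\big|\le2$.

If $\nu\le2$, then $|v|^2\le C_1:=\varphi(\sqrt2)^2+2$, so $y^2\le C_1|p|^2$. If $\nu>2$, then $|x|\ge1$, so $|y|\le2(C_0+1)$. The bound on $J_1$ now gives
$$|p|^4-|p|^2\le\sum_iy_i^2\le d\big(C_1|p|^2+4(C_0+1)^2\big).$$
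This bounds $|p|$. Also $|v|^2\le|p|^2+1$ and $\nu\le|v|^2+2$. The resulting bound on $\|\theta^n\|$ does not involve $R$. Taking $R$ larger than it closes the induction.

**Step 3: length.** By (2), every critical value is one of the $\mathcal L_S$. Let $\delta(\ell)=\min_S|\ell-\mathcal L_S|$. By (F1) and compactness, $\|\nabla\mathcal L\|\ge c\,\delta(\mathcal L)^\vartheta$ on the ball, for some $\vartheta\in[\frac12,1)$. Put $D=\mathcal L-\mathcal L^+$. Item 2 gives both $\|\Delta\theta\|\le CD\,\delta(\mathcal L)^{-\vartheta}$ and $\|\Delta\theta\|\le CD^{1/2}\le CD^{1-\vartheta}$. Hence every nonzero step satisfies
$$\|\Delta\theta\|\le CD\,(\delta(\mathcal L)+D)^{-\vartheta}\le C\int_{\mathcal L^+}^{\mathcal L}\delta(\ell)^{-\vartheta}d\ell .$$
The integrand is integrable on $[0,\mathcal L_\emptyset+1]$, so summing proves item 3. ∎

**Lemma 5 (The output direction is frozen).** In the pooled model, suppose that at some index $\mathcal L\le\mathcal L_\emptyset-c$, and that the winning head has $\omega>0$ and $Z=(p^\perp,v_1^\perp,\dots,v_d^\perp)=o(1)$. Then $\omega\ge c'>0$ and $Z=o(1)$ from that index on.

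*Proof.* On all later update segments $\mathcal L\le\mathcal L_\emptyset-c$, so $\|w\|$ is bounded below. The losing heads contribute $o(1)$, so $|p|$ is bounded below on these segments. Since $|\Delta v_j|=|t_j||p|$, Lemma 4 gives $\sum_n\sum_j|t_j^n|\le C$. By (1), $\|Z^+\|\le(1+\sum_j|t_j|)\|Z\|$. Thus $Z=o(1)$ throughout. It follows that $|\omega|$ is bounded below on every segment, so its sign cannot change. ∎

For $b=0$, gradient flow would move a unit along the curve $z=\varphi(a)$. A GD step follows the tangent, and so falls strictly below this convex curve. We now make this precise. Put
$$D_\pm=\varphi(a)\pm z,\qquad \tau=\frac{\Delta z}{\varphi(a)},\qquad \tilde z=\frac y\omega\cdot\frac{\sinh2a^2}{\sinh2x},$$
where $x>0$, and $y/\omega$ means $z$ in the diagonal model. By (1), $\Delta z=s\omega\tanh x$ and $\varphi'(a)\Delta a=\tau\tilde z$. Therefore
$$D_\pm^+=(1\pm\tau)D_\pm+\tau(\tilde z-z)+g,\qquad g=\varphi(a^+)-\varphi(a)-\varphi'(a)\Delta a\ge0. \tag{4}$$
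Since $\tanh x\le a^2\le\varphi(a)^2$, Lemma 4 gives $|\tau|,|\Delta z|\le\frac1{10}$ and $\tau^2\le|\Delta z|$. Since $ab\le C\alpha^2$,
$$\tilde z-z=o(1)\quad\text{whenever }a\ge c\text{ and, in the pooled model, }|p^\perp|/\omega=o(1). \tag{5}$$

We say that feature $j$ is *active from* an index if its winning unit has $D_\pm\ge c$ there, and in addition:

- in the diagonal model, $|p^2-v^2|\ge c\alpha^2$ there;
- in the pooled model, the conclusion of Lemma 5 holds from that index on.

**Lemma 6 (An active logit stays positive).** If $j$ is active from $n_1$, then its winning unit has $x\ge c>0$ for all $n\geq n_1$.

*Proof.* Let $D_\pm\ge c_1$ at $n_1$, and let $C_2$ bound $D_\pm$ on the ball of radius $R$. Put $\kappa=c_1^2\exp(-4\Lambda)/C_2$. While $D_\pm\ge\kappa$ we have $\varphi(a)\ge\kappa$, so (4) and (5) give
$$D_\pm^+\ge\big(1\pm\tau-o(1)|\Delta z|\big)D_\pm>0.$$
Multiplying the two inequalities,
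$$D_+^+D_-^+\ge(1-2|\Delta z|)D_+D_-\ge\exp(-4|\Delta z|)\,D_+D_- .$$
By Lemma 4 the product stays at least $c_1^2\exp(-4\Lambda)$, so each factor is again at least $\kappa$. By induction $a$ is bounded below, and $x=a^2-O(\alpha^4)$. ∎

**Lemma 7 (Residuals of active features).** If $j$ is active from $n_1$, then $\sum_{n_1\le n<n^\dagger}(r_j^n)^2\le C\log(1/\alpha)$.

*Proof.* By Lemma 6, the winning unit's $t$ has the sign of $r_j$, and $|t|\asymp|r_j|$. In the pooled model $|r_j|\le C|\Delta v|$, and Lemma 4 finishes the proof.

For the diagonal model, choose disjoint closed balls $U_S$ around the points $\beta^S$. Take them so small that, on $U_S$, we have $|w_i|\ge c$ for $i\in S$ and $r_i\ne0$ for $i\notin S$. Outside these balls (2) gives $\|\nabla\mathcal L\|\ge c$, so at most $C$ iterates have $w$ outside them. By the length bound, at most $C$ steps pass directly between different balls. The indices therefore split into at most $C$ intervals, each of which is a single index or has $w$ in one ball.

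By (1), $(p\pm v)^+=(1\pm t)(p\pm v)$. Put $M=1+\log(4R^2/|p^2-v^2|)\geq1$. Then $t^2\le\Delta M\le2t^2$, and $M\le C\log(1/\alpha)$ at $n_1$. There are three kinds of interval.

- At a single index, $M$ increases by at most $1$.
- In $U_S$ with $j\in S$, (2) gives $t^2\le C\|\Delta\theta\|^2$, so $M$ increases by at most $C$.
- In $U_S$ with $j\notin S$, the sign of $t$ is constant. One of $|p\pm v|$ is multiplied by $\prod(1+|t|)$, and both stay below $2R$. Hence $\frac12\sum|t|$ is at most the starting value of $M$. Since $|t|\le\frac1{10}$, $M$ at most doubles.

Thus $\sum t^2\le\sup M\le C\log(1/\alpha)$. ∎

*Proof of Theorem 1.* Item 3 is Lemma 3. For each set $S$ in the race, we construct an index $n_S=O(\alpha^{-2})$ with the following properties.

- (a) $\mathcal L(\theta^{n_S})\le\mathcal L_S+o(1)$.
- (b) Every feature in $S$ is active from an index at most $n_S$.
- (c) The parameters tracked in the next stage are $O(\alpha)$ up to $n_S$. At $n_S$, after division by $\alpha$, they converge to their race states.
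- (d) All losing units are $O(\alpha)$ up to $n_S$.

We start with $n_\emptyset=0$. Given $n_S$, let $j$ be the next feature in the race. Unindexed variables refer to its winning unit. The other tracked parameters are called *spectators*.

**Step 1: the residual and the stopping index.** The vector $r(\beta^S)$ is supported outside $S$. Expanding the loss at $\beta^S$, and using (a) and descent, gives
$$\|w^n-\beta^S\|^2\le C\|w^n_{S^c}\|+o(1)\qquad(n\ge n_S). \tag{6}$$

The steps below use $O(\alpha^{-2})$ iterations in a quartic stage and $O(\alpha^{-1})$ in a cubic stage, and they keep the spectators $O(\alpha)$. The untracked losing units also remain $O(\alpha)$ over such a range. Indeed, while they are $O(\alpha)$, their total movement is as follows.

- In a cubic stage they move by $O(\alpha^3)$ per step, hence by $O(\alpha^2)$ in total.
- In the diagonal model they belong to active features $i$. They move by at most $C\alpha^3\sum_n|r_i^n|=O(\alpha^2\sqrt{\log(1/\alpha)})$, by Lemma 7 and Cauchy–Schwarz.

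Each estimate below is first made up to $n^\dagger$. These bounds then show that $n^\dagger$ is not reached.

**Step 2: following the race.** While the tracked parameters are $O(\alpha)$, (6) gives $r=r(\beta^S)+o(1)$. Divide these parameters by $\alpha$. Their update is an Euler step for the race dynamics, with an $o(1)$ error in the vector field, uniformly on bounded sets.

In a quartic stage the Euler step size is $\eta\alpha^2$. In a cubic stage $p=\omega\mathbf e+o(1)$ by Lemma 5, and the step size is $\eta\alpha\omega^n\in[c\alpha,C\alpha]$. The factor $\omega^n$ is common to all triples, so it does not affect the outcome of the race. By the discrete Grönwall inequality, the scheme converges uniformly up to any time before the end of the stage.

Fix a large $K$, and stop at the last race time at which $a=K$. Let $n_0$ be the corresponding index. By (3), for small $\alpha$ we have $a\ge K\alpha/2$ at $n_0$, and
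$$a/2\le z\le2a,\qquad b\le a/2,\qquad|v^\perp|\le z/4,\qquad|p^\perp|\le\omega/4. \tag{7}$$
There are no ties, so the spectators have norm at most $M_0\alpha$ at $n_0$, with $M_0$ independent of $K$. In a quartic stage we may also assume $|p-v|\le M_0\alpha$.

**Step 3: growth to order one.** Fix a small $\varepsilon_0\le\frac1{10}$, independent of $K$. Let $n_1$ be the first index after $n_S$ with $a>\varepsilon_0$. We show by induction that on $[n_0,n_1]$:

- (7) holds;
- the spectators have norm at most $2M_0\alpha$;
- in a quartic stage, $|p-v|\le2M_0\alpha$.

Constants in this step do not depend on $K$.

Under these hypotheses, $w_{S^c}=O(\varepsilon_0^3)+o(1)$ before $n_1$. For small $\varepsilon_0$, (6) gives $s\ge\eta r_j(\beta^S)/2>0$. By (7), $x\in[\frac34a^2,a^2]$ and $y/(\omega z)\in[\frac{15}{16},\frac{17}{16}]$. With $\sigma=s\omega\le\frac1{10}$, we obtain
$$0.7\,\sigma a^2\le\Delta z\le\sigma a^2,\qquad0.9\,\sigma az\le\Delta a\le1.1\,\sigma az. \tag{8}$$
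If $z\ge a$, then $2a-z$ increases and $a^+\le2a\le2z^+$. If $z\le a$, then $2z-a$ increases and $z^+\le2a\le2a^+$. Also $b$ decreases, and $|\Delta v^\perp|=t|p^\perp|\le\Delta z/4$. This preserves the first three conditions in (7).

By (8), $1/a-1/a^+\ge c\,\omega$. Summing from $n_0$ through the current step,
$$\sum_n\omega^n\le C/(K\alpha). \tag{9}$$
In a cubic stage $\omega\ge c$, so there are at most $C/(K\alpha)$ steps. In a quartic stage $\omega\ge z-2M_0\alpha\ge a/4\geq K\alpha/8$, so there are at most $C/(K\alpha)^2$ steps.

A spectator triple sharing $p$ moves by at most $C\omega\alpha^2$ per step. Other spectators occur only in quartic stages, and move by at most $C\alpha^3$ per step. So every spectator moves by at most $C\alpha/K$ in total, which preserves its bound for large $K$.

In a cubic stage, the last condition in (7) follows from Lemma 5. In a quartic stage,
$$(p\pm v)^+=(1\pm t)(p\pm v)+f,$$
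where $f$ is the spectators' contribution to (1), and $\sum_n|f^n|\le C\alpha/K^2$. Since $0\le t\le1$, we get $|p-v|\le M_0\alpha+C\alpha/K^2$. Since $|p+v|\ge K\alpha/4$, the direction of $p+v$ changes by $O(K^{-3})$ in total. Hence the direction of $p$ stays within $O(1/K)$ of its value at $n_0$, and
$$|p^\perp|/\omega\le\delta_K+o(1),\qquad\text{where }\delta_K\to0\text{ as }K\to\infty.$$
This closes the induction and shows that $n_1$ is finite.

The index $n_1$ does not depend on $K$. Letting $\alpha\to0$ and then $K\to\infty$ gives three conclusions:

- The spectators at $n_1$, divided by $\alpha$, converge to their race states at the end of the stage.
- In a quartic stage, $\eta\alpha^2(n_1-n_S)$ converges to the duration of the stage.
- For each fixed $\varepsilon_1>0$, we have $|p^\perp|/\omega=o(1)$ at the indices in $[n_S,n_1]$ with $a\ge\varepsilon_1$.

**Step 4: activation.** The last step before $n_1$ takes place in $a\in[\varepsilon_0/2,2\varepsilon_0]$, and has $\Delta a\ge c$ by (8). Since $\varphi''>0$, the term $g$ in (4) is at least some $c_0>0$ at this step.

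Put $\varepsilon_1=\min\{c_0/8,\varepsilon_0/4\}$. At the first index with $a\ge\varepsilon_1$, we have $D_-\ge-z\ge-4\varepsilon_1$. From then until $n_1$, (5) gives $|\tilde z-z|\le4\varepsilon_1$ for small $\alpha$. Since $0\le\tau\le1$, (4) preserves the bound $D_-\ge-4\varepsilon_1$. The last step then gives $D_-\ge c_0/2$ at $n_1$. Also $D_+\ge\varepsilon_0$ there.

In the diagonal model, each step multiplies $p^2-v^2$ by $1-t^2$, and initially $|p^2-v^2|\ge c\alpha^2$. For fixed $K$, there are $O(\alpha^{-2})$ steps before $n_0$, each with $t=O(\alpha^2)$. Between $n_0$ and $n_1$ we have $t\le a^2$ and $t=\Delta z/\omega\le4\Delta z/a$, so $t^2\le\Delta z$. Thus $\sum t^2\le C$, and $|p^2-v^2|\ge c\alpha^2$ at $n_1$.

In the first pooled stage, the last step lowers the loss by a constant. At $n_1$ we have $\omega>0$, $p^\perp=o(1)$ and $v^\perp=p^\perp+O(\alpha)$, and all other triples are $O(\alpha)$. So Lemma 5 applies from $n_1$ on, and hence in all later stages. In every case, $j$ is active from $n_1$.

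**Step 5: reaching the next fit.** Put $S'=S\cup\{j\}$. By Lemma 7, one of the next $\lceil\log^2(1/\alpha)\rceil$ indices has $r_{S'}=o(1)$. Call it $n_{S'}$. In this window the spectators move by $O(\alpha^2)$ per step, hence by $o(\alpha)$ in total. So the coordinates of $w$ outside $S'$ are $o(1)$. Since $\Sigma_{S'S'}$ is invertible, $w=\beta^{S'}+o(1)$ at $n_{S'}$. This proves (a)–(d) for $S'$.

**Step 6: convergence.** Set $n_\alpha=n_{[d]}$. Cubic stages and the windows of Step 5 take $o(\alpha^{-2})$ steps, so $\eta\alpha^2n_\alpha\to T$.

From $n_\alpha$ on, $\mathcal L=o(1)$, and so $|w_j|\ge|\beta_j|/2$ for all $j$. By (2), $\|\nabla\mathcal L\|^2\ge c\mathcal L$. Descent gives $\mathcal L^+\le(1-c)\mathcal L$, which proves the upper bound in item 4 and shows that $\sum_{n\ge n_\alpha}\|r^n\|\le C$. The losing units therefore move by only $O(\alpha^3)$ after $n_\alpha$. Hence $n^\dagger=\infty$. Item 2 follows from $|c_{hj}|\le\|\theta_{hj}\|^4$, and the length bound gives item 1.

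Finally, fix $T'<T$ and take $K$ large in the last quartic stage. That stage's feature has $w_j=O(\alpha^4)$ up to $n_0$, and $n_0>T'/(\eta\alpha^2)$. This proves the lower bound in item 4. ∎

**Remark.** NBK also show that residuals are monotone in their setting. This follows from our bounds for the diagonal model with diagonal $\Sigma$. There, Taylor's theorem on the ball of radius $R$ gives $\Delta w_j=\eta r_j\|\nabla w_j\|^2(1+O(\eta))$. For small $\eta_\star$, each step therefore multiplies $r_j$ by a number in $[\frac12,1]$.

### A.3 Proof for Section 3.4

*Proof of Theorem 2.* For $n\ge T'/(\eta\alpha^2)$, items 2 and 4 of Theorem 1 give $c_{hj}^n=\beta_j\mathbf 1\{h=h_j\}+O(\alpha^4)$. The risk is quadratic in $w$, so the formula for $\Gamma^n$ follows.

For item 1, take $\mathcal A=\{h_j:j\in F\}$. Given these labels, each other label avoids $\mathcal A$ independently with probability at least $1-|F|/H$.

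For item 2, the only possible values of $F(\mathcal A)$ are $\emptyset$ and $[d]$, and both occur.

For item 3, the example has $\Sigma=\operatorname{diag}(1,\frac12,\frac12)$ and optimum $(\beta_1,\beta_2,\beta_3)$, so it is in general position. The risk of task $A$ is $w_1^2+(w_2-\beta_2)^2$. Removing the features in $F$ therefore gains $\beta_1^2\mathbf 1\{1\in F\}-\beta_2^2\mathbf 1\{2\in F\}$. If $h_1\neq h_2$, deleting $h_1$ attains the maximum $\beta_1^2$. If $h_1=h_2$, the possible gains are $0$ and $\beta_1^2-\beta_2^2\le0$. The probabilities follow from item 3 of Theorem 1. ∎
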